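\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\hit}{\mathtt{h}}
\newcommand{\mis}{\mathtt{m}}
\newcommand{\clZ}{\mathcal{Z}}
\newcommand{\clP}{\mathcal{P}}
\newcommand{\clN}{\mathcal{N}}
\newcommand{\clQ}{\mathcal{Q}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\clH}{\mathcal{H}}
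\newcommand{\tp}{\top}
\newcommand{\var}{\operatorname{var}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}

\title{Depth of the Dual Filter: Global Convergence\\
and Sharp Layer Counts for Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang and Mehta solved an optimal control problem that is dual to filtering in a
hidden Markov model (HMM). Their solution exhibits the posterior as a fixed point
of a transformer-like layer, the dual filter, whose contraction analysis they left
open. We strengthen the fixed-point representation to a global convergence theorem
with no dependence on the number of states or tokens. Let $\kappa$ be the largest
$\chi^2$-divergence between two emission laws and $\tau$ the mixing time of the
hidden chain. After $L$ layers, from any causal initial guess, the mean-squared
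$\ell^1$ error at time $t$ is at most
$\min\{\sqrt t\,(K\kappa t/L)^{L/2},\sqrt\tau\,(K\kappa\tau)^{L/2}\}$, where $K$ is
an absolute constant. The prefactors disappear when the guess is the prior. For that
guess, the worst-case depth on a horizon $T$ is shown to be of exact order
$\min(\kappa,1)T$. For two states we find the exact contraction threshold. Filter
stability alone does not bound the depth: we construct one HMM whose filter has
finite memory, yet whose dual filter needs order $T$ layers on every token sequence.
\end{abstract}

\noindent{\bf Keywords:} Dual filter, nonlinear predictor, optimal control,
fixed-point iteration, hidden Markov model.

\section{Introduction}\label{sec:intro}

Consider tokens $Z_1,\dots,Z_T$ from a vocabulary $\bO=\{0,1,\dots,m\}$. A
decoder-only transformer predicts the next token by passing a $d\times T$ array
through $L$ causal layers. For tokens generated by a hidden Markov model (HMM),
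\citet{CM} derived an architecture of the same shape from optimal control and named
it the dual filter.

Their main theorem \citep[Thm.~11]{CM} gives the optimal weights of a nonlinear
predictor as a feedback law. The law involves the posterior $\pi$, the very object
to be computed, so the theorem is a fixed-point equation for $\pi$. One layer of
the dual filter evaluates the law at a guess $\rho$ and returns a new guess. Two
questions are left unanswered:
\begin{enumerate}
\item What does the feedback law achieve when $\rho\neq\pi$?
\item How many layers are needed to reach $\pi$? In particular, when is the
depth $L$ much smaller than the context length $T$, as it is in a transformer?
\end{enumerate}
This paper answers both, in the model-based setting described next.

\subsection{Math preliminaries: The model and its filter}

The state $X_t$ takes values in $\bS=\{1,\dots,d\}$, and $X_0$ has law $\mu$. With
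row stochastic matrices $A$ and $C$,
\[
\sP(X_{t+1}=x',Z_{t+1}=z\mid X_0,Z_1,\dots,Z_t,X_t)=A(X_t,x')\,C(X_t,z).
\]
Set $\clZ_t=\sigma(Z_1,\dots,Z_t)$. A process is \emph{adapted} if its value at
time $t$ is a function of the first $t$ tokens, defined for every token sequence.

\newP{Notation} Measures on $\bS$ are row vectors, functions are column vectors,
and $\nu(f)=\sum_x\nu(x)f(x)$. The product $f\nu$ is pointwise. We write
$\|\nu\|=\sum_x|\nu(x)|$ and $a_\pm=\max(\pm a,0)$, and $\clP(\bS)$ is the
probability simplex. The relation $a\lesssim b$ means $a\le Kb$ for an absolute
constant $K$. For $Q\subset\bO$ and $\rho\in\clP(\bS)$, let
\[
C_Q:=\sum_{z\in Q}C(\cdot,z),\qquad \sB_Q\rho:=\frac{C_Q\,\rho}{\rho(C_Q)},
\]
with $\sB_Q\rho:=\rho$ if $\rho(C_Q)=0$. For $Q=\{z\}$ we write $C_z$ and $\sB_z$.

\newP{Nonlinear filter} The posterior $\pi_t=\sP(X_t\in\cdot\mid\clZ_t)$ obeys
$\pi_0=\mu$ and $\pi_{t+1}=(\sB_{Z_{t+1}}\pi_t)A$. The conditional law of the next
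token is $\pi_tC$.

\subsection{Problem statement}

A \emph{guess} is an adapted $\clP(\bS)$-valued process $\rho$ with $\rho_0=\mu$.
The \emph{prior guess} is $\rho_t=\mu A^t$. Let $\rho^{(L)}$ be the result of
applying $L$ layers, defined in Sec.~\ref{sec:layer}, to a guess $\rho^{(0)}$. We
seek upper and lower bounds on $\E\|\rho_t^{(L)}-\pi_t\|^2$ in terms of two numbers:
\begin{align*}
\text{(information per token)}\qquad
\kappa&:=\max_{x,x'}\sum_{z}\frac{(C(x,z)-C(x',z))^2}{C(x',z)},\\
\text{(mixing time)}\qquad
\tau&:=\inf\{n\ge1:\theta(A^n)\le\tfrac12\}.
\end{align*}
Here $\theta(M)=\frac12\max_{x,x'}\|M(x,\cdot)-M(x',\cdot)\|$ is the Dobrushin
coefficient. The value $\tau=\infty$ is allowed.

\subsection{Contributions of this paper}

\begin{enumerate}
\item The theorem of Chang and Mehta is extended from $\pi$ to an arbitrary guess,
with an exact formula for the excess cost (Thm.~\ref{thm:control}). The feedback law
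is written without a matrix inverse and remains optimal for degenerate emissions.
\item The main result (Thm.~\ref{thm:main}) is a global convergence bound that is
free of $d$ and $m$. From the prior guess, $O(\kappa T+\log(1/\varepsilon))$ layers
give error $\varepsilon$. If $\kappa\tau$ is below an absolute constant,
$O(\log(1/\varepsilon))$ layers suffice on every horizon. The theorem covers the
reduction to binary observations and the projection step used by Chang and Mehta.
\item The order $\kappa T$ is optimal, and the condition on $\kappa\tau$ cannot be
replaced by filter stability (Thm.~\ref{thm:lower}). For $d=2$, the best contraction
constant is computed (Prop.~\ref{prop:two}).
\item With a finite context window, $L$ layers predict the next token of any
stationary HMM with positive emissions to mean-squared error
$O(\min(\kappa,1)\log d/L)$ (Cor.~\ref{cor:window}).
\end{enumerate}

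\subsection{Relevant literature}

The duality used here goes back to \citet{KM} in continuous time. Contraction
analysis of the layer is proposed as future work in \citet[Sec.~6]{CM}, where
convergence is observed numerically. \citet{KCM} restate the fixed-point theorem and
develop a non-Markovian linear Gaussian counterpart. \citet{M} applies the duality to
filter stability, which is convergence in $t$ from a wrong prior. We know of no
earlier rate in $L$ specific to the dual filter for HMMs. General results on
parallel-in-time iterations are compared with ours in Sec.~\ref{sec:related}.

Other architectures compute the filter in depth of order $\log T$ by multiplying
$d\times d$ matrices along a tree \citep{HSG,HLJ}. Our lower bounds concern the dual
filter and do not apply to them.

\subsection{Outline}

Sec.~\ref{sec:control} treats the control problem. Sec.~\ref{sec:fixed} contains
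the convergence theorem and Sec.~\ref{sec:sharp} the lower bounds.
Sec.~\ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\section{Optimal Control Theory: Feedback from an Arbitrary Guess}\label{sec:control}

\subsection{Dual optimal control problem}

We recall the problem from \citet[Sec.~2]{CM}. Let $e(1),\dots,e(m)$ be the standard
basis of $\bR^m$ and $e(0)=-\sum_{i\ge1}e(i)$. Let $c(x)$ and $R(x)$ be the mean and
covariance of $e(z)$ under $C(x,\cdot)$, and let $\Gamma f=A(f^2)-(Af)^2$. For an
adapted $\bR^m$-valued control $U$ and a $\clZ_T$-measurable function $F$ on $\bS$,
the backward equation
\begin{equation}\label{eq:bsde}
Y_t(x)=(AY_{t+1})(x)+c(x)^\tp(U_t+V_t(x))-V_t(x)^\tp e(Z_{t+1}),\qquad Y_T=F,
\end{equation}
has a unique adapted solution $(Y,V)$. The cost is
\[
\sJ_T(U;F)=\var(Y_0(X_0))+\E\sum_{t=0}^{T-1}\Big((\Gamma Y_{t+1})(X_t)
+(U_t+V_t(X_t))^\tp R(X_t)(U_t+V_t(X_t))\Big).
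\]
The duality principle \citep[Thm.~9 and its proof]{CM} states that for every
constant $c_0$,
\begin{equation}\label{eq:duality}
\E\Big|F(X_T)-c_0+\sum_{t=1}^TU_{t-1}^\tp e(Z_t)\Big|^2
=\sJ_T(U;F)+(\mu(Y_0)-c_0)^2 .
\end{equation}
Write $\MMSE=\E|F(X_T)-\pi_T(F)|^2$.

\subsection{Formula for the control and its cost}

\newP{Notation} Let $H_z$ be the function $AY_{t+1}$ with the token $Z_{t+1}$ set to
$z$. For $\rho\in\clP(\bS)$, put
\begin{equation}\label{eq:phi}
b_z:=(\sB_z\rho)(H_z),\qquad \bar b:=\frac1{m+1}\sum_{z\in\bO}b_z,\qquad
\phi(Y_{t+1};\rho):=(\bar b-b_i)_{i=1}^m .
\end{equation}
Thus $\phi^\tp e(z)=\bar b-b_z$ for all $z\in\bO$. For any guess $\rho$, the closed
loop $U_t=\phi(Y_{t+1};\rho_t)$ defines an adapted control by backward induction.

\begin{theorem}\label{thm:control}
For every HMM and every adapted control $U$,
\begin{equation}\label{eq:value}
\sJ_T(U;F)=\MMSE+\E\sum_{t=0}^{T-1}
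\var\big((U_t-\phi(Y_{t+1};\pi_t))^\tp e(Z_{t+1})\mid\clZ_t\big).
\end{equation}
Let $\rho$ be a guess with residuals $r_s:=(\sB_{Z_s}\rho_{s-1})A-\rho_s$, and let
$U_t=\phi(Y_{t+1};\rho_t)$. Then
\begin{gather}
\mu(Y_0)-\sum_{s=1}^tU_{s-1}^\tp e(Z_s)=\rho_t(Y_t)+\sum_{s=1}^tr_s(Y_s),
\qquad 0\le t\le T,\label{eq:rep}\\
\sJ_T(U;F)=\MMSE+\E\sum_{t=0}^{T-1}
\var\big((\sB_{Z_{t+1}}\rho_t-\sB_{Z_{t+1}}\pi_t)(AY_{t+1})\mid\clZ_t\big).
\label{eq:excess}
\end{gather}
\end{theorem}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

Formula \eqref{eq:value}, together with the case $\rho=\pi$ in which all residuals
vanish, is the theorem of Chang and Mehta.

\begin{remark}[The two forms of the feedback law]
Draw $x$ from $\rho$ and $z$ from $C(x,\cdot)$, and let $U_t$ be given by
\eqref{eq:phi}. The conditional mean of $H_z(x)+U_t^\tp e(z)$ given $z$ is constant,
so its covariance with $e(z)$ is zero. Conditioning on $x$, this reads
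\[
\rho(R)U_t+\rho(RV_t)+\rho\big((c-\rho(c))Y_t\big)=0,
\]
which is the optimality condition in the proof of \citet[Thm.~11]{CM}. The two laws
therefore agree when $\rho(R)$ is invertible. (Their displayed law has the opposite
sign on $\rho(RV_t)$; we follow their proof.) When $\rho(R)$ is singular, a
pseudo-inverse can fail. For noiseless emissions, $R=0$ and it returns $U=0$.
\end{remark}

\section{Fixed-Point Equation: Convergence of the Dual Filter}\label{sec:fixed}

From here on $C$ has positive entries, so that $\kappa<\infty$.

\subsection{The layer}\label{sec:layer}

The dual filter applies the feedback law along the observed tokens, with $V=0$. Let
$\clQ_t$ be one of two partitions of $\bO$:
\begin{enumerate}
\item \emph{Binary layer:} the cells are $\{Z_{t+1}\}$ and its complement, as in
\citet[Sec.~3]{CM}.
\item \emph{Full layer:} the cells are the singletons. For $m=1$ the two layers
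coincide.
\end{enumerate}
Given a guess $\rho$ and a terminal function, solve backward
\begin{equation}\label{eq:bde}
y_t=Ay_{t+1}+\sum_{Q\in\clQ_t}u_t(Q)\,C_Q,\qquad u_t(Q)=\bar b-b_Q,\qquad
b_Q=(\sB_Q\rho_t)(Ay_{t+1}),
\end{equation}
where $\bar b$ is the average of the $b_Q$. Signed measures $\sigma_t$ are defined by
requiring
\begin{equation}\label{eq:sigma}
\sigma_t(y_t)=\mu(y_0)-\sum_{s=0}^{t-1}u_s(\{Z_{s+1}\})
\end{equation}
for every terminal time $t$ and every terminal function $y_t$. The layer ends with
the projection of Chang and Mehta, which clips and renormalizes:
\[
(\clN\rho)_t:=\frac{(\sigma_t)_+}{\|(\sigma_t)_+\|},\qquad
\rho^{(L)}:=\clN^L\rho^{(0)}.
\]

\begin{proposition}\label{prop:forward}
Let $P_t(x,\cdot):=\sum_{Q\in\clQ_t}C_Q(x)\,\sB_Q\rho_t$. Then each $\sigma_t$ has
total mass one, and
\begin{equation}\label{eq:forward}
\sigma_0=\mu,\qquad
\sigma_{t+1}=\big[\sB_{Z_{t+1}}\rho_t+(\sigma_t-\rho_t)(\mathrm{Id}-P_t)\big]A .
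\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:control}.\end{proof}

\begin{remark}[Singular $A$]\label{rem:singular}
Chang and Mehta impose \eqref{eq:sigma} only on those $y_t$ that arise from the
terminal time $T$. Whenever this determines $\sigma_t$, the two definitions agree.
For singular $A$ it does not, and \eqref{eq:forward} is the continuous extension. We
use this extension in place of the pseudo-inverse in their pseudocode.
\end{remark}

\subsection{Main result}

\begin{theorem}[Global convergence]\label{thm:main}
There is an absolute constant $K\ge16$ such that the following hold for every HMM,
either layer, every guess $\rho^{(0)}$, and all $t,L\ge1$.
\begin{enumerate}
\item The posterior $\pi$ is the only fixed point of $\clN$, and
$\rho_t^{(L)}=\pi_t$ for $t\le L$.
\item The error satisfies
\begin{align}
\E\|\rho_t^{(L)}-\pi_t\|^2&\le\sqrt t\,\Big(\frac{K\kappa t}{L}\Big)^{L/2},
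\label{eq:finite}\\
\E\|\rho_t^{(L)}-\pi_t\|^2&\le\sqrt\tau\,(K\kappa\tau)^{L/2}
\qquad\text{if }\tau<\infty.\label{eq:mixing}
\end{align}
\item For the prior guess, the factors $\sqrt t$ and $\sqrt\tau$ can be omitted.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For the prior guess, the error is thus at most $2^{-L}$ on the whole horizon as soon
as $L\ge4K\kappa T$ or $4K\kappa\tau\le1$.

\begin{remark}[A nearly optimal control that does not use $\pi$]
Every function of $Z_1,\dots,Z_T$ can be written as
$c_0-\sum_tU_{t-1}^\tp e(Z_t)$ with $U$ adapted \citep[Appendix~A.1]{CM}. Take the
control that represents $\rho_T^{(L)}(F)$. For $|F|\le1$, \eqref{eq:duality} gives
\[
\sJ_T(U;F)\le\MMSE+\E\|\rho_T^{(L)}-\pi_T\|^2 .
\]
Hence Thm.~\ref{thm:main} also bounds the optimality gap in the dual control problem.
\end{remark}

When $\kappa\tau$ is large, a horizon-free bound is recovered by limiting the context.

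\begin{corollary}[Context window]\label{cor:window}
Suppose $\mu A=\mu$ and $\kappa>0$. Let $n=\max(L,\lfloor L/(4K\kappa)\rfloor)$. Let
$\hat\rho_t$ be the final output of $L\ge1$ layers applied, from the prior guess, to
the last $\min(n,t)$ tokens only. Then for all $t$,
\[
\E\|\hat\rho_tC-\pi_tC\|^2\lesssim\frac{\min(\kappa,1)\log d}{L}.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:window}. The loss from discarding old tokens is
bounded by the argument of \citet{SKLV}.\end{proof}

\subsection{Related literature}\label{sec:related}

\paragraph{Relationship to parallel-in-time iterations:}
Equation \eqref{eq:forward} is a linearization of the filter recursion with an
approximate Jacobian. It thus belongs to the family studied by \citet{G26}.
Termination after $T$ iterations is known for that family \citep[Prop.~1]{G24}, and
part 1 of Thm.~\ref{thm:main} is the same induction. The new content is in parts 2
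and 3. The rate in \citet{G26} is local, and multiplies the worst-case Jacobian error
by the gain of the linear recursion. For the two-state models of
Appendix~\ref{app:two} with weak symmetric binary emissions, that product is of order
$\sqrt\kappa\,\tau$, whereas \eqref{eq:mixing} needs only $\kappa\tau$ to be small.
\citet{G25} relate the stability of a recursion to the conditioning of its parallel
evaluation. Thm.~\ref{thm:lower} shows that stability does not bound the depth of the
dual filter.

\paragraph{Relationship to Picard iteration:}
The shape of \eqref{eq:finite} is familiar from Picard iteration for stochastic
differential equations. The classical proof uses orthogonality of martingale
increments in a Hilbert norm, and transferring it to $\ell^1$ costs a power of $d$.
Our proof instead stacks the errors of all layers into one vector-valued measure, and
tracks a divergence that is quadratic for small errors and linear for large ones.

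\section{Sharpness of the Depth Bounds}\label{sec:sharp}

\begin{theorem}[Lower bounds]\label{thm:lower}
Start either layer from the prior guess.
\begin{enumerate}
\item For every $\kappa\in(0,1]$ and $n\ge1$ there is a binary-valued HMM with
information per token $\kappa$ and mixing time $n+1$ such that, for every token
sequence and every $L$,
\[
\|\rho_n^{(L)}-\pi_n\|\ge2-2^{L+1}\exp(-\kappa n/120).
\]
\item There are an HMM with positive emission matrix, an integer $n$, and a number
$\varepsilon_0>0$ with the following properties. The rows of $A^n$ are identical.
For $t>n$, the filter is a function of the last $n$ tokens that does not depend on
the prior. Yet, under the stationary prior and for every token sequence,
\[
\|\rho_t^{(L)}-\pi_t\|\ge\varepsilon_0\qquad\text{whenever }1\le L\le t/n.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Take $n=T$ in part 1 and compare with Thm.~\ref{thm:main}. Over all HMMs with
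information per token at most $\kappa$, the number of layers $L\ge1$ needed to reach
a fixed accuracy in $(0,1)$ from the prior guess is
\[
\Theta\big(1+\min(\kappa,1)\,T\big).
\]
Part 1 also shows that the depth can be of order $\kappa\tau$, however small $\kappa$
is. So $\kappa\tau$ is the correct parameter in \eqref{eq:mixing}. Both examples have
singular $A$ (see Remark~\ref{rem:singular}). On any fixed horizon, continuity
extends the error bounds, with arbitrarily small loss, to nearby invertible $A$.

For two states the threshold is explicit. Write
$\operatorname{err}(\rho)=\max_{t\le T}\E\|\rho_t-\pi_t\|^2$.

\begin{proposition}[Exact constant for $d=2$]\label{prop:two}
Let $d=2$ and $\vartheta:=A(2,2)-A(1,2)\in(-1,1)$. For the full layer and every guess,
\[
\operatorname{err}(\clN^L\rho)\le
\Big(\frac{\kappa\vartheta^2}{1-\vartheta^2}\Big)^L\operatorname{err}(\rho).
\]
For each $C$, $\vartheta\in(0,1)$ and $L$, no smaller constant is valid for all
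$(\mu,A,T,\rho)$ with this $\vartheta$. Uniform contraction toward $\pi$ on this class
therefore holds if and only if $\vartheta^2(1+\kappa)<1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\section{Discussion and Directions for Future Work}\label{sec:disc}

In the worst case, the depth of the dual filter is proportional to the information
$\kappa T$ in its context. Two directions remain open.

\newP{1. Analysis} The constant $K$ has not been optimized, and we do not know the
exact threshold for $d>2$. The models in Thm.~\ref{thm:lower} emit independent uniform
tokens. They show failure to compute the posterior, and leave open the depth needed
for next-token prediction alone.

\newP{2. Design} The failure in part 2 of Thm.~\ref{thm:lower} comes from the
projection, which feeds the clipped mass of one layer into the following ones. It
would be useful to know whether another token-wise operation gives horizon-free depth
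whenever the filter is stable.

\appendix

\section{Proofs of Thm.~\ref{thm:control} and Prop.~\ref{prop:forward}}
\label{app:control}

\begin{proof}[Proof of Thm.~\ref{thm:control}]
Set $Z_{t+1}=z$ in \eqref{eq:bsde}, multiply by $C(x,z)$ and sum over $z$. The terms
with $V_t$ cancel, leaving
\begin{equation}\label{eq:Y}
Y_t=\sum_zC_z\,\big(H_z+U_t^\tp e(z)\big).
\end{equation}
Let $S_t$ be the left side of \eqref{eq:rep} and $M_t=\pi_t(Y_t)-S_t$. Then $M_0=0$,
and with $Z=Z_{t+1}$,
\[
M_{t+1}-M_t=(\sB_Z\pi_t)(H_Z)+U_t^\tp e(Z)-\pi_t(Y_t).
\]
By \eqref{eq:Y}, this increment has conditional mean zero. By \eqref{eq:phi}, it
differs from $(U_t-\phi(Y_{t+1};\pi_t))^\tp e(Z)$ by a $\clZ_t$-measurable term.
Duality gives $\sJ_T(U;F)=\E|F(X_T)-S_T|^2=\MMSE+\E M_T^2$, and \eqref{eq:value}
follows.

Now let $U_t=\phi(Y_{t+1};\rho_t)$. Substituting \eqref{eq:phi} into \eqref{eq:value}
gives \eqref{eq:excess}. Since $\rho_t(C_z(H_z-b_z))=0$ for each $z$, \eqref{eq:Y}
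gives $\rho_t(Y_t)=\bar b$. Hence
\[
-U_t^\tp e(Z)=b_Z-\bar b=(\rho_{t+1}+r_{t+1})(Y_{t+1})-\rho_t(Y_t),
\]
and summation gives \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:forward}]
The matrix $P_t$ is stochastic and $\rho_tP_t=\rho_t$. Equation \eqref{eq:bde} reads
$y_t=(\mathrm{Id}-P_t)Ay_{t+1}+\bar b$. If $\sigma_t$ has mass one, then by
\eqref{eq:sigma},
\[
\sigma_{t+1}(y_{t+1})=\sigma_t(y_t)-\bar b+b_{\{Z_{t+1}\}}
=\big[\sigma_t(\mathrm{Id}-P_t)+\sB_{Z_{t+1}}\rho_t\big](Ay_{t+1}).
\]
This is \eqref{eq:forward}, and it shows that $\sigma_{t+1}$ has mass one.
\end{proof}

\section{Proof of Thm.~\ref{thm:main}}\label{app:main}

If $\rho_s=\pi_s$ for $s<t$, then \eqref{eq:forward} gives $\sigma_s=\pi_s$ for
$s\le t$. This proves part 1. If $\kappa=0$, one layer is exact, so assume $\kappa>0$.

Write $\rho^j=\rho^{(j)}$. For $j\ge1$, let $\sigma^j$ be the output of layer $j$
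before projection, and put $\delta^j=\sigma^j-\pi$. Then $\delta^j_t$ has mass zero,
$\delta_0^j=0$, and
\begin{equation}\label{eq:delta}
\delta_{t+1}^j=(\delta_t^j+I_t^j)A,\qquad
I_t^j:=(\sB_Z\rho_t^{j-1}-\rho_t^{j-1})-(\sB_Z\pi_t-\pi_t)
-(\sigma_t^j-\rho_t^{j-1})P_t ,
\end{equation}
where $Z=Z_{t+1}$ and $P_t$ is built from $\rho_t^{j-1}$. Parts 2 and 3 are proved
together, using a parameter $\eta$:
\begin{itemize}
\item \emph{General case.} Set $\eta=\sqrt\kappa$.
\item \emph{Prior case.} Raise all layer indices by one, so that
$\sigma_t^1=\rho_t^1=\mu A^t$. The recursion in \eqref{eq:delta} then holds for $j=1$
with $I_t^1:=\pi_t-\sB_Z\pi_t$. Set $\eta=\kappa$.
\end{itemize}
Let $L'$ be the index of the last layer: $L'=L$ in the general case and $L'=L+1$ in
the prior case.

\subsection{Elementary estimates}

For $\nu,\omega\in\clP(\bS)$, a measure $\xi$ of mass zero, and any partition $\clQ$
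of $\bO$,
\begin{equation}\label{eq:chi}
\sum_{Q\in\clQ}\frac{(\nu(C_Q)-\omega(C_Q))^2}{\omega(C_Q)}\le\kappa,\qquad
\sum_{Q\in\clQ}\frac{\xi(C_Q)^2}{\omega(C_Q)}\le\kappa\|\xi\|^2 .
\end{equation}
The first bound holds because $(a,b)\mapsto a^2/b$ is jointly convex and homogeneous.
For the second, write $\xi=\frac12\|\xi\|\,((\nu-\omega)-(\nu'-\omega))$ with
$\nu,\nu'\in\clP(\bS)$ and use the triangle inequality.

Let $P$ be built from $\rho$. Since $\sum_Q\xi(C_Q)=0$,
\begin{equation}\label{eq:P}
\xi P=\chi\rho,\qquad
\chi(x):=\sum_Q\frac{\xi(C_Q)\,(C_Q(x)-\rho(C_Q))}{\rho(C_Q)},\qquad
|\chi(x)|\le\kappa\|\xi\|,
\end{equation}
where the bound follows from \eqref{eq:chi} and Cauchy--Schwarz.

For $j\ge1$, the normalizer $N=\|(\sigma_t^j)_+\|$ lies in $[1,1+\|\delta_t^j\|]$, and
$\rho_t^j-\pi_t=((\sigma_t^j)_+-\pi_t)/N-(1-1/N)\pi_t$. Therefore
\begin{equation}\label{eq:proj}
|\rho_t^j(x)-\pi_t(x)|\le|\delta_t^j(x)|+\pi_t(x)\min(1,\|\delta_t^j\|),\qquad
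\|\rho_t^j-\pi_t\|\le2\min(1,\|\delta_t^j\|).
\end{equation}

\subsection{A divergence for vector-valued measures}

Let $|\cdot|$ be the Euclidean norm. For $w:\bS\to\bR^k$ and $\pi\in\clP(\bS)$, set
$\|w\|=\sum_x|w(x)|$ and
\[
h(a,v):=\sqrt{a^2+|v|^2}-a,\qquad D(w\mid\pi):=\sum_xh(\pi(x),w(x)),\qquad
\varphi(y):=y\min(1,y).
\]
Stochastic matrices act on each coordinate of $w$ as on a measure.

\begin{lemma}\label{lem:D}
\begin{enumerate}
\item For $a\ge0$, $h(a,v)$ is convex in $v$ and increasing in $|v|$. For $s\ge0$ and
$a'>0$,
\[
h(a,sv)\le\max(s,s^2)h(a,v),\quad h(a',v)\le\Big(1+\frac a{a'}\Big)h(a,v),\quad
|v|^2\le2h(a,v)\sqrt{a^2+|v|^2}.
\]
\item $D(w\mid\pi)\ge\varphi(\|w\|)/3$ and $D(w\mid\pi)\ge\|w\|-1$.
\item For a stochastic matrix $M$, $D(wM\mid\pi M)\le D(w\mid\pi)$. If
$\sum_xw(x)=0$, then $D(wM\mid\pi M)\le\theta(M)D(w\mid\pi)$.
\end{enumerate}
\end{lemma}

Part 3 is a vector-valued form of the contraction inequality of \citet{Coh}. It is
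obtained by the Gaussian averaging of Marcinkiewicz and Zygmund.

\begin{proof}
1. The first and third inequalities follow from convexity and the identity
$h=|v|^2/(\sqrt{a^2+|v|^2}+a)$. The function $h$ decreases in $a$. For $a'\le a$,
homogeneity gives $h(a',v)=\frac{a'}{a}h(a,\frac a{a'}v)\le\frac a{a'}h(a,v)$.

2. By the triangle inequality,
$D\ge\sqrt{1+\|w\|^2}-1\ge\|w\|^2/(2+\|w\|)$. Both claims follow.

3. We have $D(w\mid\pi)=\sum_x|(\pi(x),w(x))|-1$, so the first claim is the triangle
inequality. A scalar signed measure $\omega$ of mass $a$ is the sum of a measure of
constant sign and mass $a$, and a measure of mass zero and norm $\|\omega\|-|a|$. Hence
\[
\|\omega M\|-|a|\le\theta(M)(\|\omega\|-|a|).
\]
Apply this to $\omega=g_0\pi+g^\tp w$, where $(g_0,g)$ is a standard Gaussian vector,
so that $a=g_0$. Take expectations and divide by $\E|g_0|$.
\end{proof}

Fix $\lambda\ge1$ and $\alpha=1/(2\lambda)$. For a family $w=(w^1,\dots,w^{L'})$ of
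vector-valued measures, define
\[
W^\ell:=(\alpha^{\ell-j}w^j)_{1\le j\le\ell},\qquad
\clE(w\mid\pi):=\sum_{\ell=1}^{L'}\lambda^\ell D(W^\ell\mid\pi).
\]
Set $\clH_t:=\clE(\delta_t\mid\pi_t)$. By \eqref{eq:proj} and Lemma~\ref{lem:D},
\begin{equation}\label{eq:readout}
\|\rho_t^{L'}-\pi_t\|^2\le4\varphi(\|\delta_t^{L'}\|)\le12\lambda^{-L'}\clH_t .
\end{equation}

\subsection{One time step}

\begin{lemma}\label{lem:step}
Let $\kappa\le1$. Let $w^j:\bS\to\bR^2$ be $\clZ_t$-measurable with
$|\delta_t^j(x)|\le17|w^j(x)|$ for all $j$ and $x$. Put
$\tilde w^j=(w^j+(I_t^j,0))A$. Then, for an absolute constant $K_0\ge1$,
\[
\E\big(\clE(\tilde w\mid\pi_{t+1})\mid\clZ_t\big)
\le(1+K_0\lambda^2\kappa)\,\clE(w\mid\pi_t)+K_0\lambda\eta .
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and let $\E$ denote expectation given $\clZ_t$. Write $g=C(x,Z)$,
$p=\pi(C_Z)$ and $G=g/p$. Then $\sB_Z\pi=G\pi$, and $\E$ is summation over the token
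with weight $p$. By \eqref{eq:chi} with $\omega$ the point mass at $x$,
\begin{equation}\label{eq:G}
\E G=1,\qquad \E\frac{(1-G)^2}{G}\le\kappa,\qquad \E\frac1G\le1+\kappa\le2 .
\end{equation}
Put $\Psi^\ell=D(W^\ell\mid\pi)$. We split each increment as
$I^j=\sm^j+\sn^j+\sr^j$, where $\sm^j$ has mean zero, $\sn^j$ is dominated by $\pi$,
and $\sr^j$ is small in norm.

\newP{Step 1 (layers $j\ge2$)} Write $\rho=\rho^{j-1}$, $q=\rho(C_Z)$ and
$y_j=\|w^j\|+\|w^{j-1}\|$. By \eqref{eq:proj} and Lemma~\ref{lem:D},
\begin{equation}\label{eq:y}
\|\rho-\pi\|\lesssim\min(1,y_j),\qquad \|\sigma^j-\rho\|\lesssim y_j,\qquad
\varphi(y_j)\lesssim\Psi^j+\Psi^{j-1}.
\end{equation}
Since $1/q=1/p+(p-q)/(pq)$, we have $I^j=\sm^j+\zeta\rho$ with
\[
\sm^j:=\frac{(\rho-\pi)(g-q)+\pi\,(p-q)}{p},\qquad
\zeta:=\frac{(g-q)(p-q)}{pq}-\chi .
\]
Here all products are pointwise in $x$, and $\chi$ is given by \eqref{eq:P} for
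$\xi=\sigma^j-\rho$. Each of $g,p,q$ sums to one over the token, so $\E\sm^j=0$. By
\eqref{eq:chi} and \eqref{eq:proj},
\begin{equation}\label{eq:m}
\E\frac{\sm^j(x)^2}{G}\le2\kappa\big((\rho(x)-\pi(x))^2+\pi(x)^2\|\rho-\pi\|^2\big)
\lesssim\kappa\big(|w^{j-1}(x)|^2+\pi(x)^2\varphi(y_j)\big).
\end{equation}
Next we claim that
\begin{equation}\label{eq:zeta}
\E|\zeta(x)|\lesssim\kappa y_j,\qquad
\sum_x\rho(x)\,\E\frac{\zeta(x)^2}{G}\lesssim\kappa y_j^2 .
\end{equation}
For the term $\chi$, both bounds follow from \eqref{eq:P}, \eqref{eq:G} and
\eqref{eq:y}. For the other term, Cauchy--Schwarz and \eqref{eq:chi} give
$\sum_z|g-q||p-q|/q\le\kappa\|\rho-\pi\|$, which is the first bound. Also
$\sum_x\rho(x)(g-q)^2/g=q^2\sum_x\rho(x)/g-q$. Hence
\[
\sum_x\rho(x)\sum_z\frac{(g-q)^2(p-q)^2}{q^2g}
\le\sum_x\rho(x)\sum_z\frac{(p-q)^2}{g}\le\kappa\|\rho-\pi\|^2,
\]
which is the second.

Set $\sn^j=\zeta\min(\rho,\pi)$ if $y_j\le1$, and $\sn^j=0$ otherwise. The remainder
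$\sr^j=\zeta\rho-\sn^j$ equals $\zeta(\rho-\pi)_+$ in the first case and $\zeta\rho$
in the second. By \eqref{eq:y} and \eqref{eq:zeta},
\begin{equation}\label{eq:nr}
\E|\sn^j(x)|\lesssim\kappa\pi(x)\min(1,y_j),\qquad
\sum_{x:\pi(x)>0}\frac1{\pi(x)}\E\frac{\sn^j(x)^2}{G}\lesssim\kappa\varphi(y_j),\qquad
\E\|\sr^j\|\lesssim\kappa\varphi(y_j).
\end{equation}

\newP{Step 2 (layer $j=1$)} In the general case, take $\sm^1=\sn^1=0$ and
$\sr^1=I^1$. For any $\rho\in\clP(\bS)$, with $q=\rho(C_Z)$,
\[
\E\|\sB_Z\rho-\rho\|=\sum_x\rho(x)\sum_z\frac{p\,|g-q|}{q}\le\sqrt{\kappa(1+\kappa)}.
\]
Together with \eqref{eq:P} and $\|w^1\|\le1+\Psi^1$, this gives
$\E\|\sr^1\|\lesssim\sqrt\kappa+\kappa\Psi^1$. In the prior case, take
$\sm^1=(1-G)\pi$ and $\sn^1=\sr^1=0$. Then $\E\sm^1=0$ and
$\E(\sm^1(x)^2/G)\le\kappa\pi(x)^2$.

\newP{Step 3 (expansion)} Fix $\ell$. Write $a_j=\alpha^{\ell-j}\le1$, $W=W^\ell$ and
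$v(x)=(\pi(x),W(x))$. Define
\[
\Delta:=(1-G)W+\big(a_j(\sm^j+\sn^j,0)\big)_{j\le\ell}.
\]
By Lemma~\ref{lem:D}(3) and the triangle inequality,
\[
\tilde\Psi^\ell:=D(\tilde W^\ell\mid\pi_{t+1})
\le\sum_x|Gv+(0,\Delta)|-1+\sum_{j\le\ell}a_j\|\sr^j\| .
\]
If $v(x)=0$, then $\pi$ and $\rho^1,\dots,\rho^\ell$ vanish at $x$, so $\Delta(x)=0$.
Such states are omitted from the sums below. At the others, use
$|u+u'|\le|u|+u\cdot u'/|u|+|u'|^2/(2|u|)$ with $u=Gv$. Since $\E G=1$,
\begin{equation}\label{eq:expand}
\E\tilde\Psi^\ell-\Psi^\ell\le\sum_x\frac{W\cdot\E\Delta}{|v|}
+\sum_x\frac{\E(|\Delta|^2/G)}{2|v|}+\sum_{j\le\ell}a_j\E\|\sr^j\| .
\end{equation}

Only the $\sn^j$ contribute to $\E\Delta$. As $\pi\le|v|$, \eqref{eq:nr} shows that the
first sum is
\[
\lesssim\kappa\sum_{j=2}^\ell a_j^2\|w^j\|\min(1,y_j)
\le\kappa\sum_{j=2}^\ell a_j\varphi(y_j).
\]
For the second sum, note that
\[
\sum_x\frac{|W|^2}{|v|}\le2\Psi^\ell,\qquad \sum_x\frac{\pi^2}{|v|}\le1,\qquad
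\sum_{j=2}^\ell a_j^2|w^{j-1}|^2\le4\lambda^2|W|^2 .
\]
By \eqref{eq:G}, \eqref{eq:m}, \eqref{eq:nr} and Step 2, that sum is
$\lesssim\lambda^2\kappa\Psi^\ell+\kappa\sum_{j\ge2}a_j\varphi(y_j)+a_1\eta$. The third
sum is bounded by \eqref{eq:nr} and Step 2. With \eqref{eq:y}, we obtain
\[
\E\tilde\Psi^\ell-\Psi^\ell\lesssim\lambda^2\kappa\Psi^\ell
+\kappa\sum_{j=2}^\ell\alpha^{\ell-j}(\Psi^j+\Psi^{j-1})
+\alpha^{\ell-1}(\eta+\kappa\Psi^1).
\]
Multiply by $\lambda^\ell$ and sum over $\ell$. Since
$\sum_{\ell\ge j}\lambda^\ell\alpha^{\ell-j}\le2\lambda^j$, the result is
$\lesssim\lambda^2\kappa\,\clE(w\mid\pi)+\lambda\eta$.
\end{proof}

\subsection{Proof of \eqref{eq:finite}}

If $L\ge t$, the error is zero. If $L<\kappa t$, the bound holds because the squared
error is at most $4$ and $K\ge16$. So assume $\kappa t\le L<t$, which forces
$\kappa<1$, and take $\lambda^2=L/(\kappa t)$. Lemma~\ref{lem:step} with
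$w^j=(\delta^j,0)$, iterated from $\clH_0=0$, gives
$\E\clH_t\le K_0\lambda\eta t\exp(K_0L)$. By \eqref{eq:readout}, the mean-squared error
is at most
\[
12K_0\exp(K_0L)\,\lambda^{-L}\times
\begin{cases}
\lambda\sqrt\kappa\,t=\sqrt{Lt}&\text{in the general case},\\
\kappa t\le L&\text{in the prior case}.
\end{cases}
\]
Both forms of \eqref{eq:finite} follow for a large enough absolute constant $K$.

\subsection{Proof of \eqref{eq:mixing}}

Let $n=5\tau$, so that $\theta(A^n)\le1/32$. Define $\lambda$ by
$K_0\lambda^2\kappa n=\ln2$. If $\lambda<1$, then $\kappa\tau$ exceeds an absolute
constant, and the bound holds for large $K$. So assume $\lambda\ge1$. Then
$\kappa n\le\ln2$.

Fix $s$. For $s\le t\le s+n$, separate the error inherited from time $s$ from the error
created later:
\[
\xi_t^j:=\delta_s^jA^{t-s},\qquad w_t^j:=(\delta_t^j-\xi_t^j,\ \xi_t^j/16).
\]
Then $|\delta_t^j|\le17|w_t^j|$ and $w_{t+1}^j=(w_t^j+(I_t^j,0))A$. Also
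$\clE(w_s\mid\pi_s)\le\clH_s/16$ by Lemma~\ref{lem:D}(1). Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:new}
\E\,\clE(w_t\mid\pi_t)\le\tfrac18\E\clH_s+2K_0\lambda\eta n .
\end{equation}

For the inherited error, let $\bar\pi=\pi_sA^{t-s}$. Since $C>0$, it has the same
support as $\pi_t$. Let $x$ be in that support. Let $\mathsf Q$ be the law of
$(Z_{s+1},\dots,Z_t)$ given $\clZ_s$, and $\mathsf Q_x$ its law given also $X_t=x$.
Both are mixtures of products of rows of $C$. By Bayes' formula and joint convexity,
\[
\E\Big(\frac{\bar\pi(x)}{\pi_t(x)}\Bigm|\clZ_s\Big)
=\sum_{\mathbf z}\frac{\mathsf Q(\mathbf z)^2}{\mathsf Q_x(\mathbf z)}
\le(1+\kappa)^{t-s}\le2 .
\]
As $\xi_t$ is $\clZ_s$-measurable, parts 1 and 3 of Lemma~\ref{lem:D} give
\begin{equation}\label{eq:old}
\E\,\clE(\xi_t\mid\pi_t)\le3\,\E\,\clE(\xi_t\mid\bar\pi)\le3\,\theta(A^{t-s})\,\E\clH_s .
\end{equation}
By Lemma~\ref{lem:D}(1), $\clH_t\le2\clE(w_t\mid\pi_t)+2\clE(\xi_t\mid\pi_t)$. Combining
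this with \eqref{eq:new} and \eqref{eq:old},
\[
\E\clH_t\le\big(\tfrac14+6\,\theta(A^{t-s})\big)\E\clH_s+4K_0\lambda\eta n .
\]
The coefficient is at most $7/16$ for $t=s+n$, and it is always less than $7$. Since
$\clH_0=0$, it follows that $\sup_t\E\clH_t\lesssim\lambda\eta n$.

Now apply \eqref{eq:readout}. In the general case the mean-squared error is
$\lesssim\lambda^{-L}\lambda\sqrt\kappa\,n\lesssim\sqrt\tau\,\lambda^{-L}$. In the prior
case it is $\lesssim\lambda^{-L}\kappa n\le\lambda^{-L}$. Finally
$\lambda^{-2}\lesssim\kappa\tau$, and the constants are absorbed into $K$ because
$L\ge1$.\qed

\section{Proof of Cor.~\ref{cor:window}}\label{app:window}

Let $\hat\pi_t$ be the law of $X_t$ given the last $\min(n,t)$ tokens. By stationarity,
it is the filter for those tokens with prior $\mu$. If $n=L$, then
$\hat\rho_t=\hat\pi_t$. Otherwise $\kappa<1$ and $K\kappa n\le L/4$. By \eqref{eq:chi}
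and Cauchy--Schwarz, $\|\xi C\|^2\le\kappa\|\xi\|^2$ for $\xi$ of mass zero, so
Thm.~\ref{thm:main}(3) gives $\E\|\hat\rho_tC-\hat\pi_tC\|^2\le\kappa2^{-L}$.

For $t\le n$, $\hat\pi_t=\pi_t$. Let $t>n$, and let $h_k$ be the conditional entropy of
$Z_{k+1}$ given $Z_1,\dots,Z_k$, which is nonincreasing in $k$. Then
\[
(n+1)(h_n-h_t)\le\sum_{k=0}^n(h_k-h_{t+k})\le\log d .
\]
Indeed, the sum is the mutual information between $(Z_1,\dots,Z_t)$ and
$(Z_{t+1},\dots,Z_{t+n+1})$, and these are independent given $X_t$. By Pinsker's
inequality,
\[
\E\|\hat\pi_tC-\pi_tC\|^2\le2(h_n-h_t)\le\frac{2\log d}{n+1}.
\]
Since $n+1\ge L\max(1,1/(4K\kappa))$ and $d\ge2$, the result follows.\qed

\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

In both models, one coordinate of the state is a \emph{current letter}, which is
redrawn uniformly from the vocabulary at each step. Call a measure \emph{balanced} if
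its value does not depend on that coordinate. The prior and all measures $\nu A$ are
balanced, and projection preserves this property. In both models, a balanced measure
of mass one assigns probability $1/(m+1)$ to each token. Hence
$(\sigma_t-\rho_t)P_t=0$, and for either layer \eqref{eq:forward} becomes
\begin{equation}\label{eq:balanced}
\sigma_{t+1}^\ell=\big[\sigma_t^\ell+\big((m+1)C_{Z_{t+1}}-1\big)\rho_t^{\ell-1}\big]A,
\qquad\rho^0_t=\mu .
\end{equation}

\subsection{Part 1: A shift register}

Label the two tokens $\pm1$. The state is $(a_0,\dots,a_n)\in\{\pm1\}^{n+1}$, with
uniform prior $\mu$. It moves to $(a',a_0,\dots,a_{n-1})$ with $a'$ uniform, and it
emits $z$ with probability $(1+\beta a_0z)/2$. Then $\tau=n+1$, and the information per
token is $4\beta^2/(1-\beta^2)$. Choose $\beta^2=\kappa/(4+\kappa)\ge\kappa/5$.

Let $s_t^\ell$ and $f_t^\ell$ be the densities of $\sigma_t^\ell$ and $\rho_t^\ell$ with
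respect to $\mu$. For $t\le n$ they depend only on $a_1,\dots,a_t$. For $t<n$,
\eqref{eq:balanced} reads
\[
s_{t+1}^\ell(a_1,\dots,a_{t+1})=s_t^\ell(a_2,\dots,a_{t+1})
+\beta Z_{t+1}a_1f_t^{\ell-1}(a_2,\dots,a_{t+1}).
\]
The two terms are orthogonal in $L^2(\mu)$. Also $f_t^0=1$, $s_0^\ell=1$ and
$0\le f_t^\ell\le|s_t^\ell|$. Induction gives
$\mu((s_t^\ell)^2)\le8^\ell(1+\beta^2/8)^t$. So $f:=f_n^L$ satisfies
$\mu(f^2)\le8^L\exp(\beta^2n/8)$.

The density of $\pi_n$ is $f_*=\prod_{k=1}^n(1+\beta a_kZ_{n+1-k})$, and
\[
\mu(\sqrt{f_*})^2=\Big(\frac{1+\sqrt{1-\beta^2}}2\Big)^n\le\exp(-\beta^2n/4).
\]
By H\"older's inequality,
\[
\mu(\min(f,f_*))\le\mu(f^{2/3}f_*^{1/3})\le\mu(f^2)^{1/3}\mu(\sqrt{f_*})^{2/3}
\le2^L\exp(-\beta^2n/24).
\]
The claim follows from $\|\rho_n^{(L)}-\pi_n\|=2-2\mu(\min(f,f_*))$.

\subsection{Part 2: A record of three letters}

\newP{Step 1 (the model)} The parameters are $m\ge1$, $n\ge4$ and
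$\beta,\epsilon\in(0,1)$. A state consists of an age $k\in\{0,\dots,n\}$, a record, and
the current letter $a\in\bO$. The record is a word over $\bO$ of length $\min(k,3)$ if
$k<n$, and it is empty if $k=n$.
\begin{itemize}
\item \emph{Emission.} If $k\le2$, the token is $a$ with probability $\beta$ and is
uniform otherwise. If $k\ge3$, the token is uniform.
\item \emph{Transition.} With probability $\epsilon$, the age is reset to $0$ and the
record is erased. Otherwise the age becomes $\min(k+1,n)$, the letter $a$ is appended
if $k\le2$, and the record is erased if the new age is $n$. A new current letter is
then drawn.
\end{itemize}
The matrix $C$ is positive. After $n$ steps, either a reset has occurred or the age is
$n$, so the rows of $A^n$ coincide. Let $\mu$ be this common row. It gives age $k$ the
probability $\nu_k=\epsilon(1-\epsilon)^k$ for $k<n$, and $\nu_n=(1-\epsilon)^n$.

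For any prior, the filter is balanced from time $1$ on, and it then obeys
\eqref{eq:balanced} with $\sigma=\rho=\pi$. The second term in \eqref{eq:balanced} has
mass zero on each age class, so the tokens do not affect the law of the age. Given an
age $k<n$, the record was created in the last $k$ steps. Thus for $t>n$ the filter
depends only on the last $n$ tokens.

\newP{Step 2 (reduction to three variables)} Call a recorded letter a hit ($\hit$) if
it equals the token emitted while it was current, and a miss ($\mis$) otherwise. A
record then has a \emph{pattern} $\omega$, a word over $\{\hit,\mis\}$ of length at most
three. Put $p=1/(m+1)$ and
\[
(\psi_1,\psi_2,\psi_3)=\big(\nu_1,\ \nu_2,\ (1-\epsilon)^3-(1-\epsilon)^n\big).
\]
Define $u_\ell(\emptyset)=1$ and
\begin{equation}\label{eq:u}
\begin{aligned}
u_\ell(\omega\hit)&=p\,u_\ell(\omega)+\beta(1-p)\,u_{\ell-1}(\omega)_+/N_{\ell-1},\\
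u_\ell(\omega\mis)&=(1-p)\,u_\ell(\omega)-\beta(1-p)\,u_{\ell-1}(\omega)_+/N_{\ell-1},\\
N_\ell&=1+\sum_{k=1}^3\psi_k\sum_{|\omega|=k}u_\ell(\omega)_-\qquad(\ell\ge0),
\end{aligned}
\end{equation}
with the convention $1/N_\ell=0$ for $\ell<0$.

We claim that for $\ell\ge1$, $t\ge n\ell$ and every token sequence, $\sigma_t^\ell$ is
constant on the set of states with age $k$ and pattern $\omega$, and gives this set the
mass $\nu_ku_\ell(\omega)$. In particular, its normalizer is $N_\ell$.

The age marginal of $\sigma_t^\ell$ is always $\nu$, which proves the claim at ages $0$
and $n$. For $0<k<n$, follow the states of age $0$ at time $t-k$ through $k$
applications of \eqref{eq:balanced}. Each application multiplies the mass by
$1-\epsilon$, and each of the first three also splits it according to \eqref{eq:u}.
Layer $\ell-1$ enters only at times later than $n(\ell-1)$, where the induction
hypothesis applies. For $\ell=1$ it is $\mu$, whose pattern probabilities are $u_0$. This
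proves the claim.

By \eqref{eq:u}, $N_\ell$ is a continuous function of
\[
\mathbf w_\ell:=(1/N_{\ell-1},\ 1/N_{\ell-2},\ 1/N_{\ell-3})\in[0,1]^3
\quad\text{and}\quad\mathbf p:=(p,\beta,\psi_1,\psi_2,\psi_3)\in[0,1]^5 .
\]
So $\mathbf w_0=0$ and $\mathbf w_{\ell+1}=\Phi_{\mathbf p}(\mathbf w_\ell)$ for a
jointly continuous map $\Phi$. Taking $m$ large, $\beta$ near $1$, $\epsilon$ small and
then $n$ large brings $\mathbf p$ arbitrarily close to $\mathbf p_*=(0,1,0,0,1)$.

\newP{Step 3 (the limiting recursion)} Let $\mathbf p=\mathbf p_*$. Put $\gamma_0=1$,
$\gamma_{\ell+1}=N_\ell\gamma_\ell$ for $\ell\ge0$, and $\gamma_\ell=0$ for $\ell<0$. Let
$\Delta_\ell=\gamma_\ell-\gamma_{\ell-1}\ge0$ and $v_\ell=\gamma_\ell u_\ell$. Then
\[
v_\ell(\emptyset)=\gamma_\ell,\qquad v_\ell(\omega\hit)=v_{\ell-1}(\omega)_+,\qquad
v_\ell(\omega\mis)=v_\ell(\omega)-v_{\ell-1}(\omega)_+ .
\]
On the patterns $\hit\hit,\hit\mis,\mis\hit,\mis\mis$, the values of $v_\ell$ are
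$\gamma_{\ell-2}$, $\Delta_{\ell-1}$, $\Delta_{\ell-1}$ and
$\Delta_\ell-\Delta_{\ell-1}$. In length three, the only values that can be negative are
\[
v_\ell(\hit\mis\mis)=v_\ell(\mis\hit\mis)=\Delta_{\ell-1}-\Delta_{\ell-2},\qquad
v_\ell(\mis\mis\mis)=\Delta_\ell-\Delta_{\ell-1}-(\Delta_{\ell-1}-\Delta_{\ell-2})_+ .
\]
Since $\Delta_{\ell+1}=\gamma_\ell(N_\ell-1)$,
\begin{equation}\label{eq:Delta}
\Delta_{\ell+1}=2(\Delta_{\ell-2}-\Delta_{\ell-1})_+
+\big(\Delta_{\ell-1}-\Delta_\ell+(\Delta_{\ell-1}-\Delta_{\ell-2})_+\big)_+ .
\end{equation}
The same calculation describes $\Phi_{\mathbf p_*}$ at any point of $(0,1]^3$, once that
point is written as the successive ratios of positive numbers
$\gamma_{\ell-3}\le\dots\le\gamma_\ell$.

From \eqref{eq:Delta}, $(\Delta_0,\dots,\Delta_8)=(1,0,2,2,2,0,2,4,0)$. Consider the
convex cone
\[
\mathcal K=\{(a,b,c):\ 0\le c\le a,\ \ c\le2(b-a)\}.
\]
If three consecutive terms $(a,b,c)$ lie in $\mathcal K$, then \eqref{eq:Delta} gives the
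next three as
\[
\sM(a,b,c)=(2b-a-c,\ \ 2b-2c,\ \ 2b-2a-c).
\]
The characteristic polynomial of $\sM$ is $s^3-s-2$. It has one real root
$\Lambda>3/2$, and two complex roots of modulus $\sqrt{2/\Lambda}<\Lambda$.

Let $\mathbf x_k=\sM^k(2,4,0)$. The vectors $\mathbf x_0=(2,4,0)$,
$\mathbf x_1=(6,8,4)$ and $\mathbf x_2=(6,8,0)$ lie in $\mathcal K$. By Cayley--Hamilton,
$\mathbf x_{k+3}=\mathbf x_{k+1}+2\mathbf x_k$, so every $\mathbf x_k$ lies in
$\mathcal K$. Hence $\mathbf x_k=(\Delta_{3k+6},\Delta_{3k+7},\Delta_{3k+8})$. Moreover,
$\Lambda^{-k}\mathbf x_k$ converges to the eigenvector
\[
\mathbf x_*=\frac{\mathbf x_2+\Lambda\mathbf x_1+(\Lambda^2-1)\mathbf x_0}{3\Lambda^2-1}.
\]
Each inequality defining $\mathcal K$ is strict for at least one of
$\mathbf x_0,\mathbf x_1,\mathbf x_2$. So $\mathbf x_*$ is interior to $\mathcal K$.

On $\mathcal K$, three layers act by the linear map
$(\mathbf x,\gamma)\mapsto(\sM\mathbf x,\ \gamma+\mathbf 1^\tp\sM\mathbf x)$. Its
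eigenvalues are those of $\sM$ and $1$, so $\Lambda$ is simple and strictly dominant.
The corresponding eigenvector is
$(\mathbf x_*,\frac{\Lambda}{\Lambda-1}\mathbf 1^\tp\mathbf x_*)$, and its ray determines
a point $\mathbf w_*\in(0,1)^3$. We conclude that $\mathbf w_*$ is a fixed point of
$\Phi_{\mathbf p_*}^3$, that this map is smooth near $\mathbf w_*$ with derivative of
spectral radius less than one there, and that $\mathbf w_{3k+8}\to\mathbf w_*$.

\newP{Step 4 (return to the model)} In a suitable norm, there is a closed ball
$\mathcal B\subset(0,1)^3$ around $\mathbf w_*$ that $\Phi_{\mathbf p_*}^3$ maps into its
interior. Some $\mathbf w_{3k+8}$ lies in that interior. By joint continuity and
compactness, both facts remain true for all $\mathbf p$ near $\mathbf p_*$. Fix a model
with such a $\mathbf p$. Then $\mathbf w_{3k+8}\in\mathcal B$ for all large $k$, so
$\liminf_\ell N_\ell>1$.

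For $t\ge n$, the filter has the form described in Step 2, with nonnegative pattern
masses $u_*$ that solve the first two lines of \eqref{eq:u} with
$u_\ell=u_{\ell-1}=u_*$ and $N_{\ell-1}=1$. Hence, for $\ell\ge1$ and $t\ge n\ell$, the
error $\varepsilon_\ell=\|\rho_t^{(\ell)}-\pi_t\|$ depends on neither $t$ nor the tokens.
Comparing the masses at age $0$ gives $\varepsilon_\ell\ge\epsilon(1-1/N_\ell)$, so
$\liminf_\ell\varepsilon_\ell>0$. If some $\varepsilon_\ell$ were zero, then \eqref{eq:u}
would give $u_j=u_*$ and $N_j=1$ for all $j>\ell$, a contradiction. Therefore
$\varepsilon_0:=\inf_{\ell\ge1}\varepsilon_\ell>0$.\qed

\section{Proof of Prop.~\ref{prop:two}}\label{app:two}

Identify a measure of mass one with its value at state $2$. Projection is then clipping
to $[0,1]$, which does not increase the distance to $\pi_t$. For a token $z$, write
$g_i=C(i,z)$ and
\[
p=(1-\pi_t)g_1+\pi_tg_2,\qquad q=(1-\rho_t)g_1+\rho_tg_2,\qquad J=\frac{g_1g_2}{pq}.
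\]
Direct calculation gives $\sB_z\rho_t-\sB_z\pi_t=J\,(\rho_t-\pi_t)$. On measures of mass
zero, $\mathrm{Id}-P_t$ is multiplication by
\[
1-\sum_z\frac{(g_2-g_1)\rho_tg_2}{q}=\sum_z\frac{g_1g_2}{q}=\E(J\mid\clZ_t)=:\bar J .
\]
We have $0<\bar J\le1$, because $g_1g_2/q\le\rho_tg_1+(1-\rho_t)g_2$. With
$\delta=\sigma-\pi$, \eqref{eq:forward} becomes
$\delta_{t+1}=\vartheta\,[\bar J\delta_t+(J-\bar J)(\rho_t-\pi_t)]$. Therefore
\begin{equation}\label{eq:two}
\E(\delta_{t+1}^2\mid\clZ_t)
=\vartheta^2\big[\bar J^2\delta_t^2+\var(J\mid\clZ_t)\,(\rho_t-\pi_t)^2\big].
\end{equation}

The variance equals $\sum_z(g_1g_2/q)^2/p-\bar J^2$. For fixed $\rho_t$ it is convex in
$\pi_t$, so it is largest at $\pi_t=0$ or $\pi_t=1$. At $\pi_t=0$,
\[
|J-1|=\frac{(1-\rho_t)|g_2-g_1|}{q}\le\frac{|g_2-g_1|}{g_1},
\]
so the variance is at most $\kappa$. The case $\pi_t=1$ is symmetric. Since $\delta_0=0$,
\eqref{eq:two} gives the bound for $L=1$, and iteration gives it for all $L$.

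For sharpness, label the states so that $\kappa=\sum_z(g_2-g_1)^2/g_1$. Take
\[
\mu=\epsilon,\qquad A(1,2)=\epsilon(1-\vartheta),\qquad
A(2,2)=\vartheta+\epsilon(1-\vartheta).
\]
Fix $T$. On every token sequence, $\pi_t\in(0,1)$, and $\pi_t\to0$ as $\epsilon\to0$.
Let $\rho_t^{(0)}=\pi_t+s$ for $t\ge1$. For small $s>0$, no clipping occurs in the first
$L$ layers. Let $s\to0$ and then $\epsilon\to0$. In each layer, $\bar J\to1$ and
$\var(J\mid\clZ_t)\to\kappa$. By \eqref{eq:two}, the limits $a_t^\ell$ of
$s^{-2}\E(\rho_t^{(\ell)}-\pi_t)^2$ satisfy
\[
a_{t+1}^\ell=\vartheta^2(a_t^\ell+\kappa a_t^{\ell-1}),\qquad a_0^\ell=0,\qquad
a_t^0=1\quad(t\ge1).
\]
By induction on $\ell$, $a_T^L\to(\kappa\vartheta^2/(1-\vartheta^2))^L$ as
$T\to\infty$.\qed

\end{document}
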